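# ADDITION THEOREMS AND THE ESTIMATION OF GENERALIZED ADDITIVE MODELS WITH FIXED EFFECTS

Claude

*Autonomous unpublished manuscript*

We study generalized additive models with a known analytic link, bounded responses, continuous covariates of full support, and a discrete covariate whose levels have bounded effects and are each observed only $T$ times. Suppose that the smooth part is bounded away from the constants and that the effects have a conditional density bounded away from zero. Then the one-dimensional rate is attainable for some fixed $T$ if and only if the inverse link has a rational addition theorem. The same condition characterizes root-$n$ estimation of a slope vector bounded away from zero, with no density assumption on the effects. For a single linear covariate, some fixed $T$ identifies all positive slopes in a bounded range if and only if the inverse link satisfies an algebraic differential equation that is not scale invariant. The probit slope is then identified when $T\ge 6$. It is never root-$n$ estimable in the minimax sense, but its rate exponent tends to $1/2$ exponentially fast in $T$.

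## 1. INTRODUCTION

A generalized additive model writes a known transformation $G$ of a regression function as a sum of functions of one variable. Stone (1986) shows that the summands can be estimated at the one-dimensional rate. Linton (2000) shows that each can be estimated as well as by an oracle who knows the others, even when only the conditional mean is specified. Horowitz and Mammen (2004) and Yu, Park, and Mammen (2008) give other procedures with oracle properties. For the identity link, Wahl (2014) allows the other components to be much rougher than the one of interest. In this theory the nuisance components can be estimated consistently, and it makes little difference whether the link is logit, probit, or something else.

Linton (2000, Sect. 4) sets aside discrete covariates and parametric components as special cases. A new question arises, however, when a discrete covariate such as the household, firm, or school has a number of levels proportional to the sample size. Its component cannot then be estimated consistently. Let there be $n$ levels, each with a group of $T$ conditionally independent observations, and suppose that

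$$E(Y_{ji}\mid \alpha_j,X_{j1},\dots,X_{jT})=F\{\alpha_j+\mu(X_{ji})\},\qquad \mu(x)=\sum_{a=1}^d m_a(x_a), \tag{1}$$

where $F=G^{-1}$. The effect $\alpha_j$ of level $j$ may depend on the covariates. We hold $T$ fixed and let $n\to\infty$. For which links can the oracle's rate still be reached?

This is an incidental parameter problem in the sense of Neyman and Scott (1948). Conditioning solves it for the binary logit (Andersen, 1970; Chamberlain, 1980), and Manski (1987) identifies a linear index up to scale without knowing the link. For $T=2$ and a model with a period effect, Chamberlain (2010) shows that only the logit has positive information, and that with bounded covariates identification can fail for every other link. Johnson (2004) and Davezies, D'Haultfœuille, and Mugnier (2023) find that $T\ge3$ is different: moment conditions exist when the odds $F/(1-F)$, or their reciprocal, form a suitable sum of exponentials. For general links there are approximate corrections, justified as $T$ grows (Hahn and Newey, 2004; Dhaene and Weidner, 2023; Bonhomme, Jochmans, and Weidner, 2026). To our knowledge, the links that work for some fixed $T$ have not been characterized, and the fixed effects probit has not been shown to be identified with bounded covariates for any $T$.

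In this paper we settle both questions for analytic links, bounded responses and effects, and covariates with full support on a cube.

- The oracle rate is attainable for some $T$ exactly when $F$ has a *rational addition theorem*. Theorem 1 proves this for a nonparametric $\mu$ bounded away from the constants, when the effects have a conditional density bounded below. Theorem 2 proves it for a linear $\mu$ with slope bounded away from zero and arbitrary bounded effects.
- For one linear covariate, some $T$ identifies all positive slopes in a bounded range exactly when $F$ satisfies a differential equation that *fixes the scale* (Theorem 3).
- The probit has the second property but not the first. Theorem 4 gives explicit estimators of its slope.

Section 2 treats nonparametric components, and Section 3 treats linear ones and gives examples. The regularity conditions and proofs are in the Appendix.

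A rate $r_n$ is called *attainable* if some estimator has error $O_p(r_n)$ uniformly over the distributions allowed by the assumptions. Estimators may use the constants in those assumptions. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $\Rightarrow$ for convergence in distribution. Analytic means real analytic, and we usually drop the index $j$.

## 2. NONPARAMETRIC COMPONENTS

### 2.1. Eliminating the Effects

Because (1) specifies only means, we work with functions that are linear in each response. A *form* in $k$ variables is an expression

$$\Psi(y;\theta)=\sum_{S\subseteq\{1,\dots,k\}}c_S(\theta)\prod_{i\in S}y_i,$$

with coefficients $c_S$ analytic on $\mathbb R^k$. Write $F(\alpha+\theta)$ for the vector with entries $F(\alpha+\theta_i)$, and let

$$\bar\Psi(\alpha;\theta)=\Psi\{F(\alpha+\theta);\theta\},\qquad 
\Psi_i(\alpha;\theta)=F'(\alpha+\theta_i)\,\frac{\partial\Psi}{\partial y_i}\{F(\alpha+\theta);\theta\}.$$

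We call $\Psi$ a *relation* if $\bar\Psi\equiv0$. With $\mu(X)=(\mu(X_1),\dots,\mu(X_k))$, a relation yields the moment condition $E[\Psi\{Y;\mu(X)\}\mid\alpha,X]=0$, which does not require knowledge of $\alpha$. This is the functional differencing of Bonhomme (2012).

We say that $F$ has a *rational addition theorem* if

$$F(u+v)\,D(u,v)=N(u,v)\quad\text{for all }u,v\in\mathbb R, \tag{2}$$

where $D\not\equiv0$, and each of $N$ and $D$ is a finite sum of products of an analytic function of $u$ and an analytic function of $v$. The logit has $N=e^ue^v$ and $D=1+e^ue^v$.

Lemma 1 shows that nonzero relations exist exactly when (2) holds. One direction is a dimension count of the kind used for logit models by Honoré and Weidner (2020). Existence does not settle the statistical question, because all relations might remain valid under some distortion of $\mu$, such as a change of scale. The main step in our argument, Lemma 4, rules this out.

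### 2.2. Feasible Procedures

Suppose that (2) holds, and let $\Psi^1,\dots,\Psi^J$ be the relations in $k$ variables supplied by Lemma 5. We apply them to the first $k$ observations of a group. The remaining observations provide a rough, inconsistent estimate of $\alpha$, which serves only as an instrument.

Fix a large integer $R$. To each point $z$ of the grid $\{0,1/R,\dots,1\}^d$ assign $R^2$ of the remaining observations. This requires $T\ge T_0=k+R^2(R+1)^d$. Retain a group if every assigned covariate lies within $1/R$ of its grid point. For a retained group, average the responses assigned to $z$, clip the average to $F([-(d+1)L,(d+1)L])$, and apply $G$. Call the result $Z_z$. Here $L$ is the bound in the regularity conditions. For candidate functions $f$ and $\tilde f$ put

$$\xi(f,\tilde f)=\sum_{l=1}^J\Psi^l\{Y;f(X)\}\sum_{i=1}^k\Psi^l_i\{Z_0-f(0);f(X)\}\,(\tilde f-f)(X_i). \tag{3}$$

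Let $\bar\xi$ and $\bar Z_z$ be averages over the retained groups.

Let $s$ be the smoothness of the components, let $r_n=n^{-s/(2s+1)}$, and let $\mathcal N$ be a smallest $r_n$-net, in the supremum norm, of the class $\mathcal F$ in Assumption B. Our estimator $\hat\mu=\sum_a\hat m_a$ minimizes

$$\max_{\tilde f\in\mathcal N}\{\bar\xi(f,\tilde f)-2c_1\|f-\tilde f\|^2\} \tag{4}$$

over those $f\in\mathcal N$ for which $\max_z|f(z)-f(0)-\bar Z_z+\bar Z_0|\le C_1/R$. The constants $c_1$, $C_1$, and $R$ are fixed in the proof. If no $f$ qualifies, $\hat\mu$ is arbitrary.

THEOREM 1. *Suppose that* (1) *holds with Assumption* A *(analytic link, bounded responses and effects, covariates of full support) and Assumption* B *(components of integer smoothness $s\ge2$, $\mu$ bounded away from the constants, conditional density of the effects bounded below).*

(i) *If $F$ has a rational addition theorem, there is $T_0$ such that, for each $T\ge T_0$, uniformly,*
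$$\sum_{a=1}^d\|\hat m_a-m_a\|=O_p(n^{-s/(2s+1)}).$$

(ii) *Otherwise, for every $T$ there is $\epsilon_T>0$ such that the rate $n^{-s/(2s+1)+\epsilon_T}$ is not attainable, even with binary responses and uniform covariates.*

Remark 1. The rate in (i) is that of an oracle who knows every $\alpha_j$. The oracle attains it for any link satisfying Assumption A, so the loss in (ii) is due entirely to not knowing the effects.

Remark 2. Part (i) uses only the mean specification, whereas part (ii) holds with a complete Bernoulli likelihood. The partial specification and the full binary specification therefore single out the same links.

## 3. PARAMETRIC COMPONENTS

### 3.1. Root-$n$ Estimation

Now let $\mu(x)=b\cdot x$. In this section the conditional distribution of $\alpha$ on $[-L,L]$ is unrestricted.

THEOREM 2. *Suppose that* (1) *and Assumption* A *hold, with $\mu(x)=b\cdot x$ and $1/L\le\sum_a|b_a|\le L$.*

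(i) *If $F$ has a rational addition theorem, there is $T_0$ such that, for each $T\ge T_0$, the rate $n^{-1/2}$ is attained by an asymptotically normal estimator.*

(ii) *Otherwise, for every $T$ there is $\epsilon_T>0$ such that the rate $n^{-1/2+\epsilon_T}$ is not attainable, even with binary responses and uniform covariates.*

### 3.2. Identification

Failure of root-$n$ estimation does not imply failure of identification. Take $d=1$. A group whose covariates nearly coincide carries information on the derivatives

$$\partial_x^rF(\alpha+bx)=b^rF^{(r)}(\alpha+bx).$$

A differential equation for $F$ can eliminate $\alpha$ from these derivatives. What matters is whether it eliminates $b$ as well.

Give the product $F^{(r_1)}\cdots F^{(r_m)}$ the *weight* $r_1+\dots+r_m$, and let $\mathcal W_w$ be the linear span of the products of weight $w$. Thus $\mathcal W_0$ consists of the polynomials in $F$. We say that $F$ *fixes the scale* if

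$$h_1+\dots+h_m\equiv0\quad\text{for some nonzero }h_l\in\mathcal W_{w_l}\text{ with distinct weights }w_l. \tag{5}$$

Equivalently, $F$ satisfies a polynomial differential equation with constant coefficients that fails for $F(\lambda\,\cdot)$ for some $\lambda>0$. A link with a rational addition theorem fixes the scale, by Lemma 3. In what follows, $\mathcal B$ denotes a nondegenerate compact subinterval of $(0,L]$.[1]

THEOREM 3. *Suppose that* (1) *and Assumption* A *hold, with $d=1$ and $\mu(x)=bx$.*

(i) *If $F$ fixes the scale, there are $T_0$ and $a>0$ such that, for every $T\ge T_0$ and every $\mathcal B$, the rate $n^{-a}$ is attainable over $b\in\mathcal B$.*

(ii) *Otherwise, for every $T$ there is $b_T>0$ with the following property. If $0<b\le b_T$ and $b'$ is close enough to $b$, there are binary response models with slopes $b$ and $b'$ that give the same distribution to the data.*

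The use of nearly equal covariates is familiar from Honoré and Kyriazidou (2000). Here it is combined with the differential equation of the link.

### 3.3. Examples

**Example 1 (logistic mixtures and elliptic links)**

Property (2) is preserved by sums, products, quotients, and affine changes of the argument. It holds for $u$, $e^u$, $\sin u$, and, by its classical addition formula, Jacobi's $\operatorname{sn}u$.

Theorems 1(i) and 2(i) therefore cover every link that is a ratio of exponential polynomials. This includes the family of Davezies et al. (2023) and all finite mixtures of logistic distributions with arbitrary locations and scales. The theorems also cover the link with odds $e^u(K+\operatorname{sn}u)$ for large $K$.

**Example 2 (probit)**

For $F=\Phi$, as $\alpha\to-\infty$,

$$\log\prod_{i\in S}\Phi(\alpha+\theta_i)=-|S|\alpha^2/2-\alpha\sum_{i\in S}\theta_i+O(\log|\alpha|).$$

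The products are thus linearly independent whenever the subset sums of $\theta$ are distinct. By Lemma 1, (2) fails. On the other hand,

$$(\Phi'')^2-\Phi'\Phi'''=(\Phi')^2 \tag{6}$$

equates terms of weights 4 and 2, so the probit fixes the scale.

THEOREM 4. *Suppose that* (1) *and Assumption* A *hold, with $F=\Phi$, $d=1$, $\mu(x)=bx$, and $b\in\mathcal B$.*

(i) *If $T\ge6$, the rate $n^{-1/16}$ is attainable.*

(ii) *If $T\ge8l$ for an integer $l\ge2$, the rate $n^{-a_l}$ is attainable, where*
$$a_l=\frac{2^l-2}{2^{l+1}+12l}=\frac12-O(l2^{-l}).$$

(iii) *The rate $n^{-1/2}$ is not attainable for any $T$.*

**Example 3 (complementary log-log and Student)**

Both links fix the scale and have no rational addition theorem.

For $\bar F=1-F=\exp(-e^u)$ we have $\bar F\bar F''-(\bar F')^2=\bar F\bar F'$, with weights 2 and 1. Products of translates of $\bar F$ equal $\exp(-e^\alpha\sum_{i\in S}e^{\theta_i})$. They are linearly independent for generic $\theta$, so (2) fails by Lemma 1.

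For Student's distribution with $\nu$ degrees of freedom, $\sigma=-F''/\{(\nu+1)F'\}=u/(\nu+u^2)$ satisfies

$$\sigma'+\sigma^2=\nu(\sigma'+2\sigma^2)^2.$$

Multiplication by $(F')^4$ gives weights 6 and 8. If (2) held, (A.7) in the Appendix would express $F$ rationally in terms of nonzero real translates of itself. Then $F$ would be meromorphic at the complex point $\sqrt{-\nu}$. But at that point $F'$ has either a branch point or, for odd integer $\nu$, a pole whose residue is nonzero because $\int F'=1$.

**Example 4 (a family through the logit)**

Let $F'=\{F(1-F)\}^\gamma$ and $F(0)=1/2$, with $\gamma\ge1$. If $\gamma=p/q$ is rational, then $(F')^q=\{F(1-F)\}^p$ fixes the scale.

In general, each element of $\mathcal W_w$ is $\{F(1-F)\}^{w\gamma}$ times a rational function of $F$. For irrational $\gamma$, nonzero elements of different weights have different orders as $F\to0$, so (5) is impossible. Hence some fixed $T$ identifies all slopes in $(0,L]$ if and only if $\gamma$ is rational.

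## 4. CONCLUDING REMARKS

When one component of a generalized additive model is a fixed effect, what can be learned about the others depends on the algebraic identities satisfied by the link. Addition theorems govern oracle rates, and differential equations govern identification of a slope. These properties cannot be read from the shape of the link: logistic mixtures approximate the probit as closely as desired, and the links in Example 4 approximate the logit. The required group size and the constants in the rates depend on the link.

We have not found the smallest $T$ for a given link, the best constants, or the exact probit exponent. Our procedures discard many groups and are meant to establish rates. Period effects and unbounded fixed effects are not covered.

## NOTES

[1] The sign of $b$ is that of $E\{(X_1-X_2)(Y_1-Y_2)\}$, and replacing $X$ by $1-X$ reverses it. This is why we consider only positive slopes.

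## APPENDIX

Fix $L\ge2$. We use the following conditions.

**Assumption A.**

1. The function $F:\mathbb R\to(0,1)$ is known and analytic, with $F'>0$.
2. The triples $(\alpha_j,X_j,Y_j)$, $j=1,\dots,n$, are i.i.d., with $|\alpha_j|\le L$, $X_{ji}\in[0,1]^d$, and $Y_{ji}\in[0,1]$. Given $(\alpha_j,X_j)$, the responses $Y_{j1},\dots,Y_{jT}$ are independent. Only $(X_j,Y_j)$ is observed.
3. The vector $X_j$ has a density, and the conditional density of each $X_{ji}$ given the other covariates of its group lies in $[1/L,L]$.

**Assumption B.**

1. For an integer $s\ge2$, $\mu$ belongs to the class $\mathcal F$ of functions $\sum_am_a(x_a)$ with the following properties: $\int_0^1m_a=0$; the functions $m_a,\dots,m_a^{(s-1)}$ are bounded by $L$; $m_a^{(s-1)}$ has Lipschitz constant $L$; and $\max\mu-\min\mu\ge1/L$.
2. Given $X_j$, the effect $\alpha_j$ has a density that is at least $c_0$ on $[-L,L]$, where $0<c_0\le1/(4L)$.

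By A3 and the chain rule for densities, the conditional density of any $k$ covariates given the rest lies in $[L^{-k},L^k]$.

Let $q_0$ be the uniform density on $[-L,L]$. For $\theta\in\mathbb R^k$, let $p(\alpha;\theta)$ be the vector of the $2^k$ products $p_S(\alpha;\theta)=\prod_{i\in S}F(\alpha+\theta_i)$, and put

$$\Omega_k(\theta)=\int p(\alpha;\theta)p(\alpha;\theta)^\top q_0(\alpha)\,d\alpha,\qquad\Gamma_k=\det\Omega_k.$$

The function $\Gamma_k$ is analytic. It vanishes at $\theta$ exactly when the $p_S(\cdot;\theta)$ are linearly dependent. For binary responses, the vector $E[p\{\alpha;\mu(X)\}\mid X]$ with $k=T$ determines the law of $Y$ given $X$.

Differentiating a relation with respect to $\alpha$ gives

$$\sum_i\Psi_i(\alpha;\theta)=0. \tag{A.1}$$

A scalar added to a vector is added to each coordinate. The letters $c$ and $C$ denote positive constants that may change from line to line. Lemmas 1–5 are stated and proved after the theorems.

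**Proof of Theorem 1.** (i) In this part $c$ and $C$ do not depend on $R$. The probability that a group is retained is bounded below by a positive constant depending on $R$. Given their number, the retained groups are i.i.d., and expectations below are conditional on retention.

An average of $R^2$ responses has conditional standard deviation at most $1/R$, and $G$ is Lipschitz on the clipping interval. Hence

$$E\{|Z_z-\alpha-\mu(z)|\mid\alpha,X\}\le C/R. \tag{A.2}$$

Let $f_*\in\mathcal N$ satisfy $\|f_*-\mu\|_\infty\le r_n$. By (A.2), we can choose $C_1$, independently of $R$, so that $f_*$ qualifies in (4) with probability tending to one. With probability tending to one, every qualifying $f$ also satisfies

$$\|f-\mu\|_\infty\le C/R. \tag{A.3}$$

Indeed, $f-\mu$ is Lipschitz, is within $C/R$ of a constant on the grid, and integrates to zero.

For $f$ satisfying (A.3), conditional independence and the mean value theorem give

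$$E[\Psi^l\{Y;f(X)\}\mid\alpha,X]=\sum_i[\Psi^l_i\{\alpha;f(X)\}+O(1/R)](\mu-f)(X_i).$$

By (A.2) and (A.3), the conditional mean of $\Psi^l_i\{Z_0-f(0);f(X)\}$ is $\Psi^l_i\{\alpha;f(X)\}+O(1/R)$. The two factors in (3) use different responses. Therefore

$$E\xi(f,\tilde f)=\langle\mu-f,\tilde f-f\rangle_f+O(R^{-1}\|\mu-f\|\,\|\tilde f-f\|),$$

where

$$\langle\Delta,\tilde\Delta\rangle_f=\sum_lE\Big[\Big(\sum_i\Psi^l_i\{\alpha;f(X)\}\Delta(X_i)\Big)\Big(\sum_i\Psi^l_i\{\alpha;f(X)\}\tilde\Delta(X_i)\Big)\Big].$$

This bilinear form is bounded by $C\|\Delta\|\|\tilde\Delta\|$. By A3, B2, and Lemma 5, there is $c_1>0$ such that $\langle\Delta,\Delta\rangle_f\ge8c_1\|\Delta\|^2$ whenever $\int\Delta=0$. We can thus fix $R$ so large that, for $f\in\mathcal N$ satisfying (A.3) and all $\tilde f\in\mathcal N$,

$$E\xi(f,f_*)\ge4c_1\|f-f_*\|^2-Cr_n^2,\qquad E\xi(f_*,\tilde f)\le c_1\|\tilde f-f_*\|^2+Cr_n^2. \tag{A.4}$$

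We have $|\xi|\le C$ and $E\xi(f,\tilde f)^2\le C\|f-\tilde f\|^2$. Also $\log|\mathcal N|\le Cr_n^{-1/s}=Cnr_n^2$, by applying Theorem 2.7.1 of van der Vaart and Wellner (1996) to each component. Bernstein's inequality and a union bound show that, for a large constant $M$ and with probability tending to one,

$$|\bar\xi(f,\tilde f)-E\xi(f,\tilde f)|\le c_1\|f-\tilde f\|^2+Mr_n^2\quad\text{for all }f,\tilde f\in\mathcal N.$$

By (A.4), the criterion (4) is then at most $(C+M)r_n^2$ at $f_*$. Taking $\tilde f=f_*$ shows that it is at least $c_1\|\hat\mu-f_*\|^2-(C+M)r_n^2$ at $\hat\mu$. Hence $\|\hat\mu-\mu\|=O_p(r_n)$. The centered components are orthogonal, which proves (i).

(ii) By Lemma 1, $\Gamma_T\not\equiv0$. Let $f_0(x)=x_1-1/2$, and let $\rho\ne0$ be smooth, supported in $(0,1)$, and of integral zero. For an integer $K$ and $\omega\in\{0,1\}^K$, set

$$f_\omega(x)=f_0(x)+cK^{-s}\sum_{l=1}^K\omega_l\,\rho(Kx_1-l+1).$$

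These functions belong to $\mathcal F$ when $c$ is small. By the Varshamov–Gilbert bound, at least $2^{K/8}$ of them, including $f_0$, are mutually separated in $L_2$ by a constant multiple of $K^{-s}$.

Lemma 2 supplies effect densities satisfying B2 for which the $n$-group Kullback–Leibler divergences from $(f_0,q_0)$ are at most $CnK^{-s(2+\kappa)}$. This is a small multiple of $K$ when $K$ is a large multiple of $n^{1/(2s+1+\kappa s)}$. By Fano's inequality (Tsybakov, 2009, Ch. 2), every estimator has error at least $cn^{-s/(2s+1+\kappa s)}$ with probability bounded away from zero under one of these models. ■

**Proof of Theorem 2.** (i) Let $\Psi^0$ be the relation (A.8). By Lemma 4 with $\varphi(\theta)=\theta$, there is a relation $\Psi^1$ for which

$$H(\alpha;\theta)=\sum_i\theta_i\Psi^1_i(\alpha;\theta)$$

is not identically zero. Choose $\theta^*$ with $H(\cdot;\theta^*)\not\equiv0$, and replace $\Psi^1(y;\theta)$ by $\Psi^1(y;\theta-\theta_1+\theta_1^*)$. This is still a relation. By (A.1), it satisfies $H(\alpha;\theta+v)=H(\alpha+v;\theta)$. Thus $H(\alpha;\cdot)\not\equiv0$ for every $\alpha$. Likewise, (A.9) shows that $\Psi^0_0(\alpha;\cdot)\not\equiv0$ for every $\alpha$.

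Regard both relations as forms in a common number $k$ of variables, write $b\cdot x=(b\cdot x_i)_i$, and put

$$V^l(\alpha,b,x)=\sum_i\Psi^l_i(\alpha;b\cdot x)\,x_i,\qquad l=0,1.$$

Fix $\alpha$, $b\ne0$, and $e\ne0$. If $e$ is parallel to $b$, then $e\cdot V^1$ is a nonzero multiple of $H(\alpha;b\cdot x)$. Otherwise, each $e\cdot x_i$ can be varied while $b\cdot x$ stays fixed, so $e\cdot V^0\not\equiv0$ as a function of $x$. In either case, analyticity prevents the function from vanishing on the whole cube. By compactness and A3,

$$\sum_{l=0}^1\int V^lV^{l\top}dx$$

has smallest eigenvalue bounded away from zero, uniformly in $|\alpha|\le L$ and $b$.

The effect may depend on the covariates, so we need this property at individual covariate values. By compactness of the set of $(\alpha,b,e)$ with $|e|=1$, there are finitely many interior configurations $x^{(1)},\dots,x^{(m)}$ such that

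$$\sum_{r=1}^m\sum_{l=0}^1\{e\cdot V^l(\alpha,b,x^{(r)})\}^2\ge c\quad\text{for all such }(\alpha,b,e). \tag{A.5}$$

This persists, with a smaller $c$, in fixed neighborhoods of the configurations.

Use $m$ disjoint blocks $(X^{(r)},Y^{(r)})$ of $k$ observations each, and construct the $Z_z$ from further observations as in Section 2.2. Retain a group only if, in addition, each $X^{(r)}$ lies in its neighborhood. The retention probability is bounded below, and (A.2) still holds. Define

$$\psi(\beta)=\sum_{r,l}\Psi^l(Y^{(r)};\beta\cdot X^{(r)})\,V^l(Z_0,\beta,X^{(r)}).$$

Then $E\psi(b)=0$. The function $\Psi^l\{F(\alpha+b\cdot x);\beta\cdot x\}$ vanishes when $\beta=b$, so its $\beta$-gradient there is $-V^l(\alpha,b,x)$. With (A.2), this gives

$$-E\,\partial_\beta\psi(b)=\sum_{r,l}E\{(V^lV^{l\top})(\alpha,b,X^{(r)})\}+O(1/R).$$

The derivatives of $\psi$ up to order two are bounded independently of $R$.

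The differences $\bar Z_z-\bar Z_0$ at the unit vectors $z$ form an estimate $\tilde b$ with $|\tilde b-b|\le C_1/R$, with probability tending to one. Fix $R$ large. By (A.5), with probability tending to one, the symmetric part of $-\partial_\beta\bar\psi$ is at least $c/2$ times the identity throughout $|\beta-b|\le3C_1/R$. Here $\bar\psi$ is the average over retained groups.

Since $\bar\psi(b)=O_p(n^{-1/2})$, this strong monotonicity and Brouwer's theorem give a unique root $\hat b$ in that ball, with $|\hat b-b|\le2|\bar\psi(b)|/c$. It is the only root within $2C_1/R$ of $\tilde b$, so it can be selected from the data. A Taylor expansion gives $\sqrt n(\hat b-b)\Rightarrow N(0,\Sigma)$ under each fixed distribution, where $\Sigma$ is the sandwich matrix divided by the retention probability.

(ii) Apply Lemma 2 to $f_0(x)=x_1$ and $f(x)=(1+\varepsilon)x_1$ with $\varepsilon=n^{-1/(2+\kappa)}$. The $n$-group divergence is bounded. By Le Cam's two-point bound, no rate $o(\varepsilon)$ is attainable. ■

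**Proof of Theorem 3.** (i) Choose (5) with $m$ minimal. Any linear dependence among $h_1,\dots,h_m$ then has equal coefficients, because otherwise subtraction would give a shorter one. For $\lambda>0$ write

$$H(\lambda,u)=\sum_l\lambda^{w_l}h_l(u)=(\lambda-1)\sum_l(1+\lambda+\dots+\lambda^{w_l-1})h_l(u),$$

where an empty sum is zero. The coefficients in the last sum are distinct, so that sum is a nonzero function of $u$.

In a finite-dimensional space of analytic functions, the nonzero members have a bounded number of zeros in $[-L,2L]$. This follows from compactness of the unit sphere and Hurwitz's theorem. Let $K$ exceed this bound for the span of the $h_l$, and fix distinct $z_1,\dots,z_K\in(0,1)$. By compactness,

$$Q(\beta)=\sum_{v=1}^KH(b/\beta,\alpha+bz_v)^2\ge c(\beta-b)^2\quad\text{for }b,\beta\in\mathcal B,\ |\alpha|\le L,$$

and $Q(b)=0$. Furthermore, $Q(\beta)$ is a known polynomial in $1/\beta$ and the quantities $b^rF^{(r)}(\alpha+bz_v)$. Its monomials have weight at most $2W$, where $W=\max_l w_l$.

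Suppose that $r+1$ covariates lie within $O(t)$ of a point $z$ and are at least $t/2$ apart. Let $\hat D_r$ be $r!$ times the divided difference of their responses. The mean value theorem for divided differences gives

$$|\hat D_r|\le Ct^{-r},\qquad E(\hat D_r\mid\alpha,X)=b^rF^{(r)}(\alpha+bz)+O(t). \tag{A.6}$$

Assign separate observations to each factor of each monomial of $Q$. For a factor of order $r$ at $z_v$, require the covariates to lie in the intervals $[z_v+it,z_v+it+t/2]$, $i=0,\dots,r$. The total number $T_0$ of observations does not depend on $\mathcal B$. The event $\mathcal E$ that all requirements hold has probability $\pi\ge ct^{T_0}$.

Replacing the factors by the $\hat D_r$ gives a polynomial $\hat Q(\beta)$ in $1/\beta$. Its coefficients are $O(t^{-2W})$, and on $\mathcal E$ its conditional mean is $Q(\beta)+O(t)$. By Chebyshev's inequality,

$$\sup_{\beta\in\mathcal B}\Big|\frac1{n\pi}\sum_j1_{\mathcal E_j}\hat Q_j(\beta)-E\{Q(\beta)\mid\mathcal E\}\Big|=O_p\{t+(nt^{T_0+4W})^{-1/2}\}.$$

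With $t=n^{-1/(T_0+4W+2)}$, the minimizer of $\sum_j1_{\mathcal E_j}\hat Q_j$ over $\mathcal B$ has error $O_p(t^{1/2})$.

(ii) Let $\mathcal O$ be the ring of germs of analytic functions of $(\lambda,\theta)\in\mathbb R\times\mathbb R^T$ at $(1,0)$. It is a Noetherian local ring (Ruiz, 1993); let $\mathfrak m$ be its maximal ideal. For continuous $u$ on $[-L,L]$ put

$$v_u(\theta)=\int_{-L}^L p(\alpha;\theta)u(\alpha)\,d\alpha.$$

Let $\mathcal M$ be the submodule of $\mathcal O^{2^T}$ generated by all the $v_u$. We claim that $v_{q_0}(\lambda\theta)\in\mathcal M$.

The coefficients of total degree $w$ in the Taylor expansion of $p(\alpha;\theta)$ at $\theta=0$ span a finite-dimensional subspace $V_w$ of $\mathcal W_w$. Because (5) fails, the sum $V_0+\dots+V_W$ is direct for every $W$. By analyticity, it remains direct after restriction to $[-L,L]$.

For each $w\le W$ we can therefore find a continuous $u_w$ such that integration against $u_w$ agrees with integration against $q_0$ on $V_w$ and vanishes on the other summands. Then

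$$v_{q_0}(\lambda\theta)-\sum_{w\le W}\lambda^wv_{u_w}(\theta)\in\mathfrak m^{W+1}\mathcal O^{2^T}.$$

Krull's intersection theorem states that $\bigcap_W\mathfrak m^W\mathcal L=0$ for every finitely generated module $\mathcal L$ over a Noetherian local ring (Atiyah and Macdonald, 1969, Cor. 10.19). Applying it to $\mathcal O^{2^T}/\mathcal M$ proves the claim.

Thus $v_{q_0}(\lambda\theta)=\sum_l\gamma_l(\lambda,\theta)v_{u_l}(\theta)$ for a finite set of continuous functions $u_l$, with coefficients analytic near $\{1\}\times[0,b_T]^T$ for some $0<b_T\le1$. For $b\le b_T$ put

$$q(\alpha\mid x)=q_0(\alpha)+\sum_l\{\gamma_l(\lambda,bx)-\gamma_l(1,bx)\}u_l(\alpha).$$

For $\lambda$ near one, $q$ is positive on $[-L,L]$ for all $x\in[0,1]^T$, and

$$\int p(\alpha;bx)q(\alpha\mid x)\,d\alpha=\int p(\alpha;\lambda bx)q_0(\alpha)\,d\alpha.$$

The coordinate $S=\emptyset$ shows that $q$ integrates to one. The binary models $(b,q)$ and $(\lambda b,q_0)$, with a common covariate distribution, therefore give the same law to the data. ■

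**Proof of Theorem 4.** Put $u=\alpha+b/2$. In both (i) and (ii) we construct statistics $U$ and $V$ on an event $\mathcal E$, and estimate $b^2$ by

$$\sum_j1_{\mathcal E_j}U_j\Big/\sum_j1_{\mathcal E_j}V_j.$$

We then project onto $\{\beta^2:\beta\in\mathcal B\}$ and take the square root.

(i) Let $\mathcal E$ require $X_i-1/2\in[it,it+t/2]$ for $i=1,\dots,6$. Write $[i_0\cdots i_r]$ for $\hat D_r$ computed from the listed observations, and set

$$U=[123][456]-[1234][56],\qquad V=[12][56].$$

By (6) and (A.6), their conditional means are $b^4\Phi'(u)^2+O(t)$ and $b^2\Phi'(u)^2+O(t)$. Both statistics are $O(t^{-4})$, and $\Pr(\mathcal E)\ge ct^6$. Because $b\Phi'(u)$ is bounded away from zero, the error is $O_p\{t+(nt^{14})^{-1/2}\}$. Take $t=n^{-1/16}$.

(ii) Let $k=2l$ and $M=2^l-1$. For $e\in\{0,1\}$ put

$$z_{ie}=(2e-1)2^i\quad(1\le i\le l),\qquad z_{ie}=1+(2e-1)2^{i-l}\quad(l<i\le k).$$

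For $\mathbf e\in\{0,1\}^k$ consider the point $\sum_i(z_{ie_i},z_{ie_i}^2)\in\mathbb R^2$. Switching $e_i$ from 0 to 1 adds $2^{i+1}(1,0)$ if $i\le l$, and $2^{i-l+1}(1,2)$ otherwise. These points form a nonsingular affine image of $\{0,\dots,M\}^2$. No nonzero polynomial of degree at most $M$ vanishes on all of them.

Assign two observations to each pair $(i,e)$, with covariates written as $X^\pm_{ie}=1/2+t\zeta^\pm_{ie}$. Let $\mathcal E$ require $\pm(\zeta^\pm_{ie}-z_{ie})\in[\eta,2\eta]$, for a small fixed $\eta$. This uses $4k=8l$ observations, and $\Pr(\mathcal E)\ge ct^{4k}$ for small $t$. Define

$$W_{\mathbf e}=\prod_{i=1}^k\frac{Y^+_{ie_i}-Y^-_{ie_i}}{X^+_{ie_i}-X^-_{ie_i}}.$$

Let $\nu_{\mathbf e}$ be the law of $(\sum_i\zeta_i,\sum_i\zeta_i^2)$ for independent $\zeta_i$ uniform on $[\zeta^-_{ie_i},\zeta^+_{ie_i}]$. The form of the normal density gives

$$E(W_{\mathbf e}\mid\alpha,X)=\{b\Phi'(u)\}^k\int\exp(-ubt\,\tau_1-b^2t^2\tau_2/2)\,d\nu_{\mathbf e}(\tau).$$

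For small $\eta$, each $\nu_{\mathbf e}$ is concentrated near the corresponding point above. The matrix of moments of degree at most $M$ then has full row rank, uniformly on $\mathcal E$. Hence there are bounded weights $v_{\mathbf e}$ and $w_{\mathbf e}$, computable from $X$, such that

$$\sum_{\mathbf e}v_{\mathbf e}\int P\,d\nu_{\mathbf e}=P(0),\qquad\sum_{\mathbf e}w_{\mathbf e}\int P\,d\nu_{\mathbf e}=-2\frac{\partial P}{\partial\tau_2}(0)$$

for all polynomials $P$ of degree at most $M$.

Set $V=\sum v_{\mathbf e}W_{\mathbf e}$ and $U=t^{-2}\sum w_{\mathbf e}W_{\mathbf e}$. The exponential differs from its Taylor polynomial of degree $M$ by $O(t^{M+1})$. Therefore

$$E(V\mid\alpha,X)=\{b\Phi'(u)\}^k\{1+O(t^{M+1})\},\qquad E(U\mid\alpha,X)=\{b\Phi'(u)\}^k\{b^2+O(t^{M-1})\}.$$

Both statistics are $O(t^{-k-2})$, so the error is $O_p\{t^{M-1}+(nt^{6k+4})^{-1/2}\}$. The choice $t=n^{-1/(2M+6k+2)}$ gives $n^{-a_l}$.

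(iii) By Example 2, $\Gamma_T\not\equiv0$. Argue as in Theorem 2(ii), starting from an interior point of $\mathcal B$. ■

It remains to prove the lemmas used above. Assumption A1 is in force throughout.

LEMMA 1. *The function $F$ has a rational addition theorem if and only if $\Gamma_k\equiv0$ for some $k$. In that case there are forms $A$ and $B$, with $\bar B\not\equiv0$, such that for all $\alpha$, $v$, and $\theta$,*

$$F(\alpha+v)\,B\{F(\alpha+\theta);\theta-v\}=A\{F(\alpha+\theta);\theta-v\}. \tag{A.7}$$

Identity (A.7) says that

$$\Psi^0(y_0,y;v,\theta)=y_0B(y;\theta-v)-A(y;\theta-v) \tag{A.8}$$

is a relation. For this relation,

$$\Psi^0_0(\alpha;v,\theta)=F'(\alpha+v)\,\bar B(\alpha+v;\theta-v). \tag{A.9}$$

**Proof of Lemma 1.** Suppose that (2) holds, and let $a_1,\dots,a_r$ be the functions of $u$ that occur in $N$ and $D$. For a dense set of $\theta\in\mathbb R^k$, none of the $D(\cdot,\theta_i)$ vanishes identically. Now

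$$p_S(\alpha;\theta)\prod_iD(\alpha,\theta_i)=\prod_{i\in S}N(\alpha,\theta_i)\prod_{i\notin S}D(\alpha,\theta_i)$$

is a homogeneous polynomial of degree $k$ in $a_1(\alpha),\dots,a_r(\alpha)$. Such polynomials span a space of dimension at most $(k+1)^r$, which is less than $2^k$ for large $k$. Hence $\Gamma_k\equiv0$.

Conversely, choose $k$ minimal with $\Gamma_{k+1}\equiv0$. Then $k\ge1$, because $F$ is not constant. The matrix $\Omega_{k+1}(0,\theta)$ is singular over the field of fractions of the analytic functions on $\mathbb R^k$. Clearing denominators gives a nonzero analytic null vector. That is, there are forms $A$ and $B$, not both zero, with

$$F(\alpha)\bar B(\alpha;\theta)=\bar A(\alpha;\theta).$$

If $\bar B\equiv0$, then $\bar A\equiv0$, and all coefficients of both forms vanish on the dense set $\{\Gamma_k\ne0\}$. This is a contradiction. Replacing $(\alpha,\theta)$ by $(\alpha+v,\theta-v)$ gives (A.7). Fixing $\theta$ with $\bar B(\cdot;\theta)\not\equiv0$ turns (A.7) into (2). ■

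LEMMA 2. *Suppose that $\Gamma_T\not\equiv0$, the responses are binary, and the covariates are independent and uniform. Let $f_0$ be a nonconstant affine function of $x_1$. There are $\kappa,C>0$ such that, whenever $\|f-f_0\|_\infty\le\varepsilon\le1$, there is a conditional density $q(\alpha\mid x)\in[q_0/2,3q_0/2]$ for which the one-group Kullback–Leibler divergence of $(f,q)$ from $(f_0,q_0)$ is at most $C\varepsilon^{2+\kappa}$.*

**Proof of Lemma 2.** Put

$$\delta(x)=\int[p\{\alpha;f_0(x)\}-p\{\alpha;f(x)\}]q_0(\alpha)\,d\alpha=O(\varepsilon).$$

Where $\Gamma_T\{f_0(x)\}\ge C_2\varepsilon$, define

$$q(\alpha\mid x)=q_0(\alpha)\big[1+p\{\alpha;f(x)\}^\top\Omega_T\{f(x)\}^{-1}\delta(x)\big].$$

On bounded sets, $\Gamma_T$ is Lipschitz and $\Omega_T^{-1}=O(1/\Gamma_T)$. For large $C_2$, the bracket therefore lies in $[1/2,3/2]$. By construction, $\int p\{\alpha;f(x)\}q=\int p\{\alpha;f_0(x)\}q_0$. Thus $q$ is a density, and the two conditional laws of $Y$ coincide.

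Elsewhere take $q=q_0$. There the probabilities of the $2^T$ outcomes are bounded below and differ by $O(\varepsilon)$, so the conditional divergence is $O(\varepsilon^2)$.

It remains to show that this exceptional set has measure $O(\varepsilon^\kappa)$. Near any point, after a linear change of coordinates, the Weierstrass preparation theorem writes $\Gamma_T$ as a nonvanishing function times a monic polynomial in one coordinate. A monic polynomial of degree $m\ge1$ has absolute value below $\eta$ on a set of length at most $2m\eta^{1/m}$. Fubini's theorem and compactness complete the proof. ■

Let $\mathbb M$ be the field of quotients of analytic functions on $\mathbb R$.

LEMMA 3. *Suppose that* (2) *holds. Let $\chi$ be analytic near zero with $\chi'(0)\ne0$, and write $F\{\alpha+\chi(z)\}=\sum_rg_r(\alpha)z^r$. Give $g_r$ weight $r$. If every polynomial identity among the $g_r$ holds separately in each weight, then $z\mapsto F\{\alpha+\chi(z)\}$ is rational for all $\alpha$ outside a discrete set. In particular,* (2) *implies that $F$ fixes the scale.*

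**Proof of Lemma 3.** Write (2) as

$$F\{\alpha+\chi(z)\}\sum_lc_l(\alpha)d_l(z)=\sum_la_l(\alpha)e_l(z),$$

with the $d_l$ linearly independent and the vector $c$ nonzero. Equating powers of $z$ gives a homogeneous linear system for $(a,c)$, with coefficients in the subring of $\mathbb M$ generated over $\mathbb R$ by the $g_r$.

The solutions over $\mathbb M$ are spanned by the solutions over the fraction field of that subring. We may therefore replace $a_l$ and $c_l$ by polynomials $a_l^*(g)$ and $c_l^*(g)$ in the $g_r$, with $c^*(g)\ne0$.

Each equation of the system is now a polynomial identity among the $g_r$. By hypothesis, it remains true for $g^\lambda=(\lambda^rg_r)_r$. Summing the series gives, for small $z$ and $|\lambda|\le1$,

$$F\{\alpha+\chi(\lambda z)\}\sum_lc^*_l\{g^\lambda(\alpha)\}d_l(z)=\sum_la^*_l\{g^\lambda(\alpha)\}e_l(z).$$

Fix $\alpha$ with $c^*\{g(\alpha)\}\ne0$, and then a small $z\ne0$ at which the sum on the left is nonzero for $\lambda=1$. Both sums are polynomials in $\lambda$, which proves rationality.

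If $F$ did not fix the scale, the choice $\chi(z)=z$ would show that $F$ is rational. A bounded rational function has equal limits at $\pm\infty$ and cannot be strictly increasing. ■

LEMMA 4. *Suppose that* (2) *holds, and let $\varphi$ be measurable on an open interval $I$. For a form $\Psi$ in $k$ variables put $\Psi^\varphi=\sum_i\varphi(\theta_i)\Psi_i$. If every relation satisfies $\Psi^\varphi(\cdot;\theta)\equiv0$ for almost all $\theta\in I^k$, then $\varphi$ is constant almost everywhere.*

**Proof of Lemma 4.** *Step 1: the hypothesis defines a derivation.* Say that a pair of forms $(A,B)$ represents $Q\in\mathbb M$ if $\bar B\not\equiv0$ and $\bar A=Q\bar B$. If $(A_1,B_1)$ and $(A_2,B_2)$ represent $Q_1$ and $Q_2$, place them on disjoint sets of variables. Then $(A_1B_2+A_2B_1,B_1B_2)$ represents $Q_1+Q_2$, and $(A_1A_2,B_1B_2)$ represents $Q_1Q_2$. Interchanging $A$ and $B$ represents $1/Q$ when $Q\ne0$. The representable functions thus form a field $\mathbb K\supseteq\mathbb R$.

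Given a representation, define for almost all $\theta\in I^k$

$$\dot Q=(A^\varphi-QB^\varphi)/\bar B\in\mathbb M.$$

This is the derivative at $\varepsilon=0$ of $A/B$ evaluated at $y_i=F\{\alpha+\theta_i+\varepsilon\varphi(\theta_i)\}$.

If two pairs on disjoint variables represent the same $Q$, then $A_1B_2-A_2B_1$ is a relation. Its $\varphi$-derivative is $\bar B_1\bar B_2$ times the difference of the two versions of $\dot Q$. By the hypothesis and Fubini's theorem, $\dot Q$ is almost everywhere independent of $\theta$, and it does not depend on the representation. The sum and product rules follow from the representations above. Hence $Q\mapsto\dot Q$ is an $\mathbb R$-linear derivation from $\mathbb K$ to $\mathbb M$.

*Step 2: its action on translates.* By (A.7), every $F_v=F(\cdot+v)$ belongs to $\mathbb K$. The hypothesis applied to (A.8) gives

$$\dot F_v=\varphi(v)F_v'\quad\text{for almost all }v\in I. \tag{A.10}$$

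Fix $\theta$ as at the end of the proof of Lemma 1, and write $p_S=p_S(\cdot;\theta)\in\mathbb K$. Then (A.7) reads $F_v=\mathcal R(p;v)$, where $\mathcal R$ is a ratio of two linear functions of $p$ whose coefficients are analytic in $v$. Its denominator is nonzero in $\mathbb M$ for $v$ outside a discrete set. By the chain rule,

$$\dot F_v=\sum_S\frac{\partial\mathcal R}{\partial p_S}(p;v)\,\dot p_S. \tag{A.11}$$

Evaluating at a suitable $\alpha$ shows that $\varphi$ agrees almost everywhere with a quotient of analytic functions. With this version of $\varphi$, (A.10) holds for all $v\in I$ outside a discrete set.

*Step 3: a nonconstant $\varphi$ gives a grading.* Suppose that $\varphi$ is not constant, and choose a nonexceptional $v_0$ with $\varphi'(v_0)\ne0$. By (A.1), the hypothesis is preserved by affine changes of $\varphi$. We may therefore assume that $\varphi(v_0)=0$ and $\varphi'(v_0)=1$. The local coordinate

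$$z(v)=(v-v_0)\exp\int_{v_0}^v\Big\{\frac1{\varphi(w)}-\frac1{w-v_0}\Big\}dw$$

is analytic and satisfies $\varphi z'=z$. Let $\chi$ be its inverse, and define the $g_r$ as in Lemma 3.

Differentiating $F_{\chi(z)}=\mathcal R\{p;\chi(z)\}$ at $z=0$ shows that $g_r\in\mathbb K$. Derivatives of $\mathcal R$ with respect to $p$ and $z$ commute. By (A.10) and (A.11), $\dot g_r$ is therefore the coefficient of $z^r$ in

$$\varphi\{\chi(z)\}F'\{\alpha+\chi(z)\}=z\,\partial_zF\{\alpha+\chi(z)\}.$$

Thus $\dot g_r=rg_r$. Let $\sum_wP_w(g)=0$ be a polynomial identity, split into weights. Applying the derivation repeatedly gives $\sum_ww^mP_w(g)=0$ for every $m$. By Vandermonde's determinant, each $P_w(g)$ is zero.

*Step 4: contradiction.* Lemma 3 now applies. For $v,\tilde v$ outside a discrete set, $F\{v+\chi(z)\}$ and $F\{\tilde v+\chi(z)\}$ are rational in $z$, and hence algebraically dependent. By analyticity, $\Pi(F_v,F_{\tilde v})\equiv0$ on $\mathbb R$ for some nonzero polynomial $\Pi$.

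Choose $\Pi$ of least degree, and let $\Pi_1,\Pi_2$ be its partial derivatives evaluated at $(F_v,F_{\tilde v})$. They are not both zero. For nonexceptional $v,\tilde v\in I$, ordinary differentiation and (A.10) give

$$\Pi_1F_v'+\Pi_2F_{\tilde v}'=0,\qquad\varphi(v)\Pi_1F_v'+\varphi(\tilde v)\Pi_2F_{\tilde v}'=0.$$

Since $F'>0$, these equations force $\varphi(v)=\varphi(\tilde v)$, a contradiction. ■

LEMMA 5. *Suppose that* (2) *holds. There are relations $\Psi^1,\dots,\Psi^J$ in a common number $k$ of variables, and $c>0$, such that*

$$\sum_l\int_{-L}^L\int_{[0,1]^{dk}}\Big[\sum_i\Psi^l_i\{\alpha;f(x)\}\Delta(x_i)\Big]^2dx\,d\alpha\ge c\|\Delta\|^2$$

*for all $f\in\mathcal F$ and all $\Delta\in L_2([0,1]^d)$ with $\int\Delta=0$.*

**Proof of Lemma 5.** Fix $f$, and consider a finite set of relations that includes (A.8). The left side is the quadratic form of a nonnegative self-adjoint operator on $L_2([0,1]^d)$. The squared terms give multiplication by a continuous function. The cross terms give an integral operator with bounded kernel, which is compact.

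The multiplying function is positive. Indeed, the range of $f$ contains an interval, and for each $v$ the function (A.9) is analytic and not identically zero in $(\alpha,\theta)$. The operator is thus an invertible operator plus a compact one. Its null space is finite-dimensional, and it is bounded below on the orthogonal complement. By (A.1), the null space contains the constants.

Suppose that $\Delta$ lies in the null space for every relation. Some partial derivative of $f$ is nonzero somewhere. On an open subset of the cube we can therefore use coordinates $(\theta,w)\in I\times V$, with $\theta=f(x)$ and $w$ the other $d-1$ covariates. Let $\varphi(\theta)$ be the average of $\Delta$ over $w\in V$; if $d=1$, no averaging is needed.

Averaging the identities $\sum_i\Psi_i\Delta(x_i)=0$ over the $w_i$ shows that $\varphi$ satisfies the hypothesis of Lemma 4. Here analyticity extends the identities from $[-L,L]$ to all $\alpha$. After subtracting a constant from $\Delta$, we have $\varphi=0$ almost everywhere.

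Now use (A.8), with $x_0$ unrestricted and the other points in $I\times V$. Averaging again gives $\Psi^0_0\{\alpha;f(x_0),\theta\}\Delta(x_0)=0$ almost everywhere. By (A.9), $\Delta=0$.

The intersection of all the null spaces therefore consists of the constants. Because the null spaces are finite-dimensional, finitely many relations suffice, and the inequality holds for this $f$. For fixed relations, replacing $f$ by $\tilde f$ changes the quadratic form by at most $C\|f-\tilde f\|_\infty\|\Delta\|^2$. The inequality thus persists in a neighborhood of $f$.

Finally, $\mathcal F$ is compact in the supremum norm. Take the union of the sets of relations from a finite subcover, and add unused variables to obtain a common $k$. ■
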